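# Multiplicative habits with general memory: a comparison principle and a stochastic turnpike theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the non-concave growth model with multiplicative internal habits when the habit is a general weighted average of past consumption and returns may be random. Markets are complete, a perpetuity has a finite price, risk aversion exceeds one, and the weight of habits lies strictly between zero and one. We show that the first order conditions form an order-preserving system. For every bounded memory kernel this yields a unique optimal plan and a comparison principle.

Our main result assumes that returns are stationary and ergodic and that memory fades fast enough relative to trend growth; any bounded nonincreasing kernel qualifies if growth is positive. There is then a stochastic balanced growth path, unique up to scale. From every regular initial history the optimal plan converges to it almost surely and exponentially fast, at every positive discount rate. Without uncertainty, convergence holds for every bounded kernel compatible with balanced growth, from histories within constant factors of the trend. For each level of risk aversion below one, we give a kernel for which the first order conditions are not sufficient.

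**JEL Classification:** C61, D15, E21, G11, O41

**Keywords:** Habit Formation; Endogenous Growth; Distributed Delay; Comparison Principle; Stochastic Turnpike.

## 1 Introduction

Carroll, Overland and Weil [8, 9] explain why growth can raise saving with a model in which utility depends on $c/h^\gamma$, where $c$ is consumption and $h$ is an average of past consumption. Their explanation concerns the transition to balanced growth. It therefore needs two facts: the path described by the first order conditions is optimal, and optimal paths approach balanced growth. Neither is obvious, because utility is not concave (see Alonso-Carrera et al. [2]).

Bambi and Gozzi [6] establish both facts for a constant return and exponential memory. In that case homogeneity leaves a single state variable, the ratio of capital to habit, and the optimal dynamics obey a scalar differential equation. Hiraguchi [13, 14] proves existence and convergence in other deterministic models with multiplicative habits. Angoshtari et al. [3] obtain monotone convergence in a related model with one state variable.

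This leaves open whether convergence is a property of the preferences or of the low dimension. If the habit is, say, average consumption over the last ten years, the state is a whole function, and optimal control problems with delays can oscillate. If returns are random, it is not even clear that there is a balanced path to converge to.

For *subtractive* habits, linearity helps with both extensions. Finite memory is treated by Augeraud-Véron and Bambi [4], who find damped fluctuations, and by Augeraud-Véron et al. [5]. Random returns are treated by Detemple and Zapatero [12] and Schroder and Skiadas [18].

Much less is known for multiplicative habits. Kirusheva and Salisbury [16] regard the martingale method as intractable here and study an approximation. Van Bilsen et al. [7] and Kamma and Pelsser [15] replace the arithmetic average by a geometric one, and obtain an approximate solution and a duality theorem, respectively. Aleandri, Bondi and Gozzi [1] prove that an optimal feedback exists and is unique in a noisy version of [9], with exponential memory, a bound on the consumption rate and a large enough discount rate. We know of no global convergence theorem for multiplicative internal habits with general memory or with random returns.

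We prove such a theorem with both features at once. Throughout, markets are complete, a perpetuity has a finite price, $\sigma>1$ and $0<\gamma<1$, where $\sigma$ is relative risk aversion.

- **Comparison.** For every bounded memory kernel the optimal plan exists and is unique. At a fixed marginal utility of wealth, higher inherited habits or lower prices weakly raise consumption at *all* dates and in *all* states (Theorem 1).
- **Stochastic turnpike.** If returns are stationary and ergodic and memory fades relative to growth, there is a balanced growth path, unique up to scale. It attracts the optimal plan almost surely and exponentially fast, from any wealth and any regular history (Theorem 2). Returns need not be Markov, and the discount rate is any positive number.
- **The AK model.** With a constant return, convergence holds for every bounded kernel compatible with balanced growth, from histories within constant factors of the trend. The response of a balanced economy to a capital shock never oscillates (Theorem 3).

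The new ingredient is the following observation. Once marginal utility is measured in units of consumption, the forward equation for the habit and the backward equation for marginal utility are both increasing and homogeneous of degree one.

The other tools have precedents. Passing to logarithms to recover concavity is used in [15], and we believe it goes back to Hiraguchi's work. Monotone iteration and pullback limits for sublinear maps are classical; see Krasnosel'skii [17] and Chueshov [10].

Section 2 states the problem, Section 3 presents the results, and Section 4 concludes. Appendices A and B contain the proofs. Appendix C shows that the first order conditions can fail to be sufficient for every $\sigma\in(0,1)$.

## 2 The Optimal Control Problem

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions. We write $E_t$ for conditional expectation, and take the optional projection when $t$ varies. Relations between processes hold $dt\otimes\mathbb P$-a.e.

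Let $u(c,h)=(c/h^\gamma)^{1-\sigma}/(1-\sigma)$. Problem **(P)** is

$$\max_c\ E_0\int_0^\infty e^{-\theta t}u(c_t,h_t)\,dt \tag{1}$$

subject to

$$h_t=\int_0^\infty K(a)\,c_{t-a}\,da,\qquad c=\varphi\ \text{ on }(-\infty,0), \tag{2}$$

$$E_0\int_0^\infty \xi_tc_t\,dt\le k_0 . \tag{3}$$

Here $k_0>0$ is $\mathcal F_0$-measurable and $\xi$ is the state price density. Thus (3) is the usual budget constraint in a complete market (Cox and Huang [11]).

**Assumption 1.** We have $\sigma>1$, $0<\gamma<1$ and $\theta>0$. The kernel $K$ is a bounded probability density on $[0,\infty)$. The process $\log\xi$ is adapted and càdlàg on $[0,\infty)$, $\xi_0=1$, and $E_0\int_0^\infty\xi_t\,dt<\infty$ a.s.

The contribution of consumption before date $t$ to the habit at date $t+v$ is the *inherited habit*

$$H_t(v):=\int_0^\infty K(v+a)\,c_{t-a}\,da,\qquad v\ge0,\qquad H:=H_0 .$$

We use the following terms.

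- A *history* is an $\mathcal F_0\otimes\mathcal B$-measurable $\varphi$, positive a.e., with $\|H\|:=\sup_vH(v)<\infty$ a.s.
- A *plan* is a progressively measurable $c$ on $[0,\infty)$, positive a.e., with locally integrable paths. The maximum in (1) is over plans.
- The *wealth* that finances a plan is $k_t=\xi_t^{-1}E_t\int_t^\infty\xi_sc_s\,ds$.

If $\xi_t=e^{-Bt}$ with $B>0$, then (3) says that the solution of $\dot k=Bk-c$ stays positive. If also $K(a)=\rho e^{-\rho a}$, we recover the problem of [6, 8, 9].

As in [12], the first order condition is

$$u_c(c_t,h_t)+E_t\int_t^\infty K(s-t)e^{-\theta(s-t)}u_h(c_s,h_s)\,ds=p_t, \tag{4}$$

where $p_t$ is $e^{\theta t}\xi_t$ times the multiplier of (3). Since $u$ is not concave, the usual sufficiency theorems do not apply.

Lifetime utility need not be supermodular either. If $\gamma(\sigma-1)>1$, then $u_{hh}<0$. With $K$ uniform on $[1,2]$, the cross derivative between two dates less than one unit apart is then negative.

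## 3 Comparison and Global Dynamics

We proceed in three steps.

(I) We rewrite (2) and (4) as an order-preserving system, solve it, and prove that its solution is optimal (Appendix A).

(II) We construct a balanced growth path by starting the economy further and further in the past (Appendix B.2).

(III) We show that, in each unit of time, a bound on the distance from this path shrinks by a stationary random factor (Appendix B.3).

Set

$$\bar\sigma:=\gamma+\sigma(1-\gamma)>1,\qquad \alpha:=\frac{\sigma-1}{\sigma},\qquad\beta:=\gamma\alpha,\qquad X^\circ_t:=(e^{\theta t}\xi_t)^{-1/\bar\sigma}. \tag{5}$$

The number $1/\bar\sigma$ is the long-run elasticity of substitution of [9]. Up to scale, $X^\circ$ is the consumption of an agent with risk aversion $\bar\sigma$ and no habits.

Measure marginal utility and prices in consumption units, by $y:=u_c(c,h)^{-1/\bar\sigma}$ and $X:=p^{-1/\bar\sigma}$. Then (2) and (4) become the system **(S)**:

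$$c_t=h_t^{\beta}y_t^{1-\beta}, \tag{S1}$$

$$h_t=H(t)+\int_0^tK(t-s)\,c_s\,ds, \tag{S2}$$

$$y_t=\Big[X_t^{-\bar\sigma}+\gamma E_t\int_t^\infty K(s-t)e^{-\theta(s-t)}\big(h_s^{1-\alpha}y_s^{\alpha}\big)^{-\bar\sigma}ds\Big]^{-1/\bar\sigma}. \tag{S3}$$

Every right-hand side is nondecreasing and homogeneous of degree one in $(c,h,y,H,X)$.

Call $X$ *admissible* if $\log X$ is adapted and càdlàg and $E_0\int_0^\infty e^{-\theta t}X_t^{-\bar\sigma}dt<\infty$ a.s.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) For every history $\varphi$ and every admissible $X$, exactly one plan of finite utility solves (S). Denote it by $\mathcal C(\varphi,X)$.*

*(ii) Let $c=\mathcal C(\varphi,X)$ and $c'=\mathcal C(\varphi',X')$, and let $L>0$ be $\mathcal F_0$-measurable. If $H'\le LH$ and $X'\le LX$, then*

$$c'\le Lc,\qquad h'\le Lh,\qquad y'\le Ly .$$

*(iii) Problem (P) has a unique optimal plan. It is $\mathcal C(\varphi,\Lambda X^\circ)$, where $\Lambda>0$ is the unique $\mathcal F_0$-measurable scale at which (3) binds.*

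For the long run we need a stationary environment.

**Assumption 2.**

(a) *Stationary returns.* The filtration and $\xi$ extend to all real dates. There is a measurable, $\mathbb P$-preserving flow $(\tau_r)_{r\in\mathbb R}$, with $\tau_1$ ergodic, such that

$$\tau_r^{-1}\mathcal F_t=\mathcal F_{t+r},\qquad \xi_{r+t}=\xi_r\cdot(\xi_t\circ\tau_r). \tag{6}$$

Moreover $t^{-1}\log X^\circ_t\to g$ a.s. as $|t|\to\infty$, for a constant $g$.

(b) *Fading memory.* There are $C\ge1$ and $\kappa\ge0$, with $\kappa+g>0$, such that

$$K(a+b)\le Ce^{-\kappa b}K(a)\qquad\text{for all }a,b\ge0. \tag{7}$$

Part (a) holds in the Black–Scholes market, with the filtration of past Brownian increments. It also allows stationary ergodic interest rates and risk premia.

Part (b) holds for every bounded nonincreasing kernel if $g>0$, and for every $g$ if that kernel also has bounded support. For the exponential kernel it reads $g>-\rho$. A condition of this kind is needed, since that kernel forces $h_t\ge h_0e^{-\rho t}$.

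A history is *regular* if it is bounded on $[-1,0)$ and

$$\int_{-\infty}^0e^{\kappa s}\varphi_s\,ds<\infty,\qquad \liminf_{r\downarrow0}\frac1r\int_{-r}^0\varphi_s\,ds>0 .$$

A *balanced growth path* is a process $(c_t)_{t\in\mathbb R}$ that consists of a regular history followed by an optimal plan (for some $k_0$), and whose ratio to $X^\circ$ is stationary:

$$(c/X^\circ)_{t+r}=(c/X^\circ)_t\circ\tau_r\qquad\text{for every } r.$$

The following is our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) A balanced growth path $c^*$ exists, and it is unique up to a positive constant factor. We normalize it so that it solves (S) with $X=X^\circ$.*

*(ii) There is an adapted, stationary, ergodic sequence $\varepsilon_j\in(0,1)$, not depending on the initial data, with the following property. Let $\varphi$ be a regular history, let $k_0>0$, and let $c$ be the optimal plan, with scale $\Lambda$. There is a finite $\mathcal F_0$-measurable $L\ge1$ with $L^{-1}\Lambda H^*\le H\le L\Lambda H^*$. For any such $L$, with $\Pi_j:=\prod_{i=1}^j(1-\varepsilon_i)$,*

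$$\big[1+(L^{\bar\sigma}-1)\Pi_j\big]^{-1/\bar\sigma}\ \le\ \frac{c_t}{\Lambda c^*_t}\ \le\ 1+(L-1)\Pi_j\qquad(t\ge j,\ \ j=0,1,\dots). \tag{8}$$

*The same bounds hold for $h_t/(\Lambda h_t^*)$ and $k_t/(\Lambda k^*_t)$.*

*(iii) Almost surely, $j^{-1}\log\Pi_j\to E\log(1-\varepsilon_1)<0$. Hence the three ratios converge to one exponentially fast.*

In the long run, initial wealth and the entire history thus matter only through the scale $\Lambda$. The consumption–wealth ratio is asymptotic to the stationary process $c^*/k^*$, whatever the initial data. Also $t^{-1}\log k_t\to g$ in probability, and $g$ does not depend on the kernel.

The effect of the initial data on $\Lambda$ can be signed.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) For a given history, optimal consumption at every date and in every state is nondecreasing in $k_0$.*

*(ii) Let Assumption 2 also hold. Consider two consumers with the same $k_0$ and regular histories $\varphi'<\varphi$. Then $c'_t/c_t$ and $k'_t/k_t$ converge a.s. to the same limit $\Lambda'/\Lambda>1$.*

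Part (ii) is a global version of the link between growth and saving in [9]. Of two equally rich economies, the one that has risen from lower consumption ends up permanently richer.

Without uncertainty the shape restriction (7) can be dropped, and the rate becomes explicit. Write $\hat K(z):=\int_0^\infty e^{-za}K(a)\,da$.

**Theorem 3.** *Let Assumption 1 hold with $\xi_t=e^{-Bt}$, $B>0$, and deterministic data. Put $g=(B-\theta)/\bar\sigma$. Assume that $\hat K(g)<\infty$ and that $e^{-gs}\varphi_s$ is bounded and bounded away from zero. Then the optimal path has the following properties.*

*(i) For some $c_\infty>0$,*

$$e^{-gt}(c_t,h_t,k_t)\longrightarrow c_\infty\Big(1,\ \hat K(g),\ \frac1{B-g}\Big).$$

*(ii) Put $A_\zeta=\hat K(g-\zeta)/\hat K(g)$ and $D_\zeta=\gamma\hat K(B+\zeta)/\hat K(g)$. Suppose that $\zeta>0$, $A_\zeta<\infty$ and*

$$\Delta(\zeta):=(\sigma-1)(1-\gamma A_\zeta)(1-D_\zeta)+1-A_\zeta D_\zeta\ \ge\ 0. \tag{9}$$

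*If $L^{-1}\le e^{-gs}\varphi_s/c_\infty\le L$ for $s<0$, then for $t\ge0$*

$$\big[1+(L^{\bar\sigma}-1)e^{-\zeta t}\big]^{-1/\bar\sigma}\le \frac{e^{-gt}c_t}{c_\infty}\le1+(L-1)e^{-\zeta t}. \tag{10}$$

*(iii) Let $\varphi_s=\varphi_0e^{gs}$. If $k_0<\varphi_0/(B-g)$, then $e^{-gt}c_t$ is nonincreasing, and at all dates $\dot k/k\le g$ and the net saving rate $1-c/(Bk)$ is at most its limit $g/B$. If $k_0>\varphi_0/(B-g)$, these statements are reversed.*

The condition $\hat K(g)<\infty$ only says that a balanced path has a finite habit. Since $\Delta(0)=\bar\sigma(1-D_0)>0$, condition (9) holds for small $\zeta$ whenever $\hat K$ is finite near $g$.

The equation $\Delta(\zeta)=0$ is exactly the condition for $e^{-\zeta t}$ to be a mode of the linearized system. Hence (10) turns the decay rate of such a mode into a global bound.

## 4 Concluding Remarks

For $\sigma>1$, convergence to balanced growth under multiplicative habits does not rest on exponential memory or on the absence of risk. It follows from the order structure of (S), which needs neither a value function nor a finite-dimensional state. The same structure rules out oscillations after a capital shock to a balanced deterministic economy.

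Our arguments take prices as given and use a single budget constraint. They do not cover diminishing returns, or incomplete markets such as the model of [1]. We have also not treated the boundary cases $\sigma=1$ and $\gamma=1$.

For $\sigma<1$, Bambi and Gozzi [6] report that optimality survives under exponential memory. Appendix C shows that this depends on the kernel.

## A Appendix A: Optimality and Comparison

### A.1 A verification lemma

For a plan $c$ put $f:=(h^\gamma/c)^{\sigma-1}$. Then $u=-f/(\sigma-1)$, $u_c=f/c$ and $u_h=-\gamma f/h$. Since $\bar\sigma=\sigma(1-\beta)$, the definition $y^{-\bar\sigma}=f/c$ gives

$$c=h^\beta y^{1-\beta},\qquad f/h=(h^{1-\alpha}y^\alpha)^{-\bar\sigma},\qquad f=h^\beta y^{-\alpha\bar\sigma}. \tag{11}$$

Hence (S) is equivalent to (2) and (4), with $p=X^{-\bar\sigma}$.

For a stopping time $T\le\infty$ and a constant $\epsilon\ge0$, let $(S_{T,\epsilon})$ be the system on $[0,T)$ in which $H$ is replaced by $H+\epsilon$ and the integral in (S3) stops at $T$. With habits computed from $H+\epsilon$, set

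$$\langle z\rangle:=E_0\int_0^Te^{-\theta t}z_t\,dt,\qquad \mathcal L(c):=\Big\langle\frac f{\sigma-1}+pc\Big\rangle .$$

**Lemma 1.** *Let $c$ solve $(S_{T,\epsilon})$ with $\langle f\rangle<\infty$. Then $\langle pc\rangle\le\langle f\rangle$. Moreover, for every plan $c'$ with $\mathcal L(c')<\infty$,*

$$\mathcal L(c')-\mathcal L(c)\ \ge\ \langle pc\,(e^x-1-x)\rangle,\qquad x:=\log(c'/c).$$

**Proof.** By (S3), $y\le X$, that is, $pc\le f$. This gives the first claim.

We next record some pathwise regularity on compact subintervals of $[0,T)$. The habit of any plan is bounded there, because $K$ and $H$ are bounded. It is also bounded away from zero. Indeed, (2) is positive, and it is lower semicontinuous as the increasing limit of the continuous functions $K*\min(c,i)$.

Since $f$ and $f'$ are locally integrable, so are $c^{1-\sigma}$ and $(c')^{1-\sigma}$. Hence $x$ is locally integrable. Finally, $c\le h^\beta X^{1-\beta}$ is locally bounded, so $f$ is locally bounded away from zero.

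Define the positive operator

$$(Qz)_t:=\frac{\gamma}{h_t}\int_0^tK(t-s)\,c_sz_s\,ds .$$

It satisfies $Q1\le\gamma$. Pathwise it is a Volterra operator with a locally bounded kernel, so $Q^ix\to0$.

For progressive $z\ge0$, Tonelli's theorem, the tower property and (S3) give $\langle f\,Qz\rangle=\langle(f-pc)z\rangle$. Iterating,

$$\langle fz\rangle=\sum_{i<j}\langle pc\,Q^iz\rangle+\langle f\,Q^jz\rangle .$$

For bounded $z$ the last term is at most $\gamma^j\|z\|_\infty\langle f\rangle$, which tends to zero. By monotone convergence, for every progressive $z\ge0$,

$$\langle fz\rangle=\langle pc\,Rz\rangle,\qquad R:=\sum_{i\ge0}Q^i. \tag{12}$$

The ratio $h'_t/h_t$ is a weighted average of $1$ and of the values $e^{x_s}$, $0\le s\le t$. Jensen's inequality gives $\gamma\log(h'/h)\ge Qx$. Therefore

$$\chi:=\frac{f'/f-1}{\sigma-1}\ \ge\ \frac{\log(f'/f)}{\sigma-1}\ =\ \gamma\log\frac{h'}h-x\ \ge\ Qx-x .$$

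By (12), $\langle pc\,R|\chi|\rangle=\langle f|\chi|\rangle<\infty$. Iterating $x\ge Qx-\chi$ thus yields $x\ge-R\chi$.

Since also $pcx\le pc'$, the quantity $\langle pcx\rangle$ is finite, and (12) gives $\langle pcx\rangle\ge-\langle f\chi\rangle$. We conclude that

$$\mathcal L(c')-\mathcal L(c)=\langle f\chi\rangle+\langle pc(e^x-1)\rangle\ge\langle pc(e^x-1-x)\rangle .\qquad\blacksquare$$

### A.2 Proof of Theorem 1(i) and (ii)

Uniqueness in (i) follows by applying Lemma 1 to two solutions in both orders. For existence we use the following limit argument.

**Lemma 2.** *Let $(h^j,y^j)$ be a nonincreasing sequence of solutions of the systems with horizons $T_j\uparrow\infty$ and inherited habits $H^j\downarrow H$. Suppose that $E_0\int_0^{T_j}e^{-\theta t}f^j_t\,dt\le N<\infty$ for all $j$. Then the limit $(c,h,y)$ satisfies (S1)–(S3), with the convention $0^{-\bar\sigma}=\infty$, and $c>0$ a.e. on $\{h>0\}$. If $h>0$ a.e., then $E_0\int_0^\infty e^{-\theta t}f_t\,dt\le N$.*

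**Proof.** Use dominated convergence in (S2) and monotone convergence in (S3). By (11), $f^j\to h^\beta y^{-\alpha\bar\sigma}$ on $\{h>0\}$. Fatou's lemma shows that $y>0$ a.e. on this set, and it gives the bound. ∎

*Step 1: truncated systems.* For $j\ge1$ let

$$T_j:=j\wedge\inf\{t\ge0:|\log X_t|>j\}.$$

Substitute (S1) into (S2), and write $(S_{T_j,1/j})$ as $(h,y)=\Psi_j(h,y)$. The map $\Psi_j$ is order preserving. Since $\alpha,\beta<1$, we can choose an $\mathcal F_0$-measurable $M\ge1$ and a constant $\delta>0$ with

$$\|H\|+1+M^\beta e^{j(1-\beta)}\le M,\qquad e^{j\bar\sigma}+\gamma j^{(1-\alpha)\bar\sigma}\delta^{-\alpha\bar\sigma}\le\delta^{-\bar\sigma}.$$

Then $\Psi_j$ maps the order interval $\{1/j\le h\le M,\ \delta\le y\le e^j\}$ into itself. Its iterates from $(M,e^j)$ decrease to a pair $(h^j,y^j)$, which is a fixed point by dominated convergence.

This fixed point dominates every *subsolution*, that is, every nonnegative pair $(h,y)\le\Psi_j(h,y)$ with $h$ pathwise bounded on $[0,T_j)$. Indeed, such a pair has $y\le e^j$, and $m:=\operatorname{ess\,sup}_{[0,T_j)}h$ satisfies

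$$m\le\|H\|+1+m^\beta e^{j(1-\beta)}.$$

This forces $m\le M$. So $(h,y)\le(M,e^j)$, and induction gives $(h,y)\le(h^j,y^j)$.

*Step 2: the limit.* The restriction of $(h^{j+1},y^{j+1})$ to $[0,T_j)$ is a subsolution for $\Psi_j$. Hence the sequence is nonincreasing. Lemma 1 with $c'\equiv1$ gives the hypothesis of Lemma 2, with

$$N=\frac{(\|H\|+2)^{\gamma(\sigma-1)}}{\theta}+(\sigma-1)E_0\int_0^\infty e^{-\theta t}p_t\,dt. \tag{13}$$

It remains to show that the limit has $h>0$. Choose $a_0>0$ with $\int_{a_0}^\infty K>0$. If $c>0$ a.e. before a date $t\ge0$, then $h>0$ on $[0,t+a_0]$ by (2). By Lemma 2, $c>0$ a.e. before $t+a_0$. Since $\varphi>0$, induction gives $h>0$ and $c>0$ a.e.

This proves (i). It also shows that the solution satisfies $E_0\int_0^\infty e^{-\theta t}f_t\,dt\le N$.

*Step 3: comparison.* In (ii), the pair $(h'/L,y'/L)$ solves (S) with data $(H'/L,X'/L)\le(H,X)$. It is therefore a subsolution for every map $\Psi_j$ built from $(H,X)$. Hence $(h',y')\le L(h^j,y^j)$ on $[0,T_j)$. Let $j\to\infty$ and use (S1). ∎

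### A.3 Proof of Theorem 1(iii)

For $\mathcal F_0$-measurable $\Lambda>0$ put

$$c^\Lambda:=\mathcal C(\varphi,\Lambda X^\circ),\qquad W(\Lambda):=E_0\int_0^\infty\xi_tc^\Lambda_t\,dt.$$

The cost $W(\Lambda)$ is finite by Lemma 1. By (ii), $c^\Lambda$ and $h^\Lambda$ are nondecreasing in $\Lambda$, and

$$|\log W(\Lambda)-\log W(\Lambda')|\le|\log\Lambda-\log\Lambda'|. \tag{14}$$

The values of $W$ at rational constants thus extend a.s. to a continuous nondecreasing random function $w$ on $(0,\infty)$. By (14), $W(\Lambda)=w(\Lambda)$ for every $\mathcal F_0$-measurable $\Lambda$.

We claim that $w$ maps onto $(0,\infty)$. As $l\downarrow0$, we have $c^l\le(h^1)^\beta(lX^\circ)^{1-\beta}\to0$. Hence $w(l)\to0$ by dominated convergence.

As $l\uparrow\infty$, Lemma 1 with $T=\infty$ and $c'\equiv l$ gives

$$\langle f^l\rangle\le\frac{(\|H\|+l)^{\gamma(\sigma-1)}\,l^{1-\sigma}}{\theta}+(\sigma-1)\,l^{1-\bar\sigma}E_0\int_0^\infty\xi_t\,dt\longrightarrow0 .$$

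Since $f^l\ge\big((h^1)^\gamma/c^l\big)^{\sigma-1}$ for $l\ge1$, it follows that $c^l\uparrow\infty$ a.e. Hence $w(l)\to\infty$.

Consequently the budget binds at

$$\Lambda:=\inf\{l>0:w(l)\ge k_0\}. \tag{15}$$

Let $c=c^\Lambda$, and let $c'$ be any feasible plan of finite utility. Then $\langle pc'\rangle\le\langle pc\rangle$, and Lemma 1 gives

$$\langle f'\rangle-\langle f\rangle\ge(\sigma-1)\langle pc(e^x-1-x)\rangle .$$

So $c$ is the unique optimal plan. The same argument applies to any scale at which the budget binds. Since the optimal plan determines $p$ through (4), that scale is unique. ∎

## B Appendix B: The Long Run

Theorem 1 applies at any initial date $t\ge0$. A solution of finite utility, restricted to $[t,\infty)$, solves the date-$t$ system with inherited habit $H_t$ and has finite conditional utility. It is therefore the solution of that system, and the comparison principle can be restarted at $t$.

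### B.1 Inherited habits are comparable

Let Assumption 2 hold. Put $\bar K(v):=\int_0^1K(v+a)\,da$. For a path $z\ge0$, put

$$\mu_t(z):=\inf_{0<r\le1}\frac1r\int_{t-r}^tz_s\,ds,\qquad \nu_t(z):=\operatorname*{ess\,sup}_{[t-1,t]}z+C\int_1^\infty e^{-\kappa(a-1)}z_{t-a}\,da .$$

**Lemma 3.** *For all $v\ge0$,*

$$\frac{\mu_t(z)}{C}\bar K(v)\le\int_0^1K(v+a)z_{t-a}\,da\le\int_0^\infty K(v+a)z_{t-a}\,da\le\nu_t(z)\bar K(v).$$

**Proof.** The function $K^\circ(a):=\sup_{b\ge0}K(a+b)$ is nonincreasing, and $K\le K^\circ\le CK$. The superlevel sets of $a\mapsto K^\circ(v+a)$ in $[0,1]$ are intervals starting at $0$. Hence

$$\int_0^1K^\circ(v+a)z_{t-a}\,da\ge\mu_t(z)\int_0^1K^\circ(v+a)\,da,$$

which gives the lower bound.

For $a\ge1$ and $b\in[0,1]$, (7) gives $K(v+a)\le Ce^{-\kappa(a-1)}K(v+b)$. Averaging over $b$ gives the upper bound. ∎

A regular history has $\mu_0>0$ and $\nu_0<\infty$. The inherited habits of any two regular histories are therefore within a finite $\mathcal F_0$-measurable factor of each other. Where $\bar K(v)=0$, every inherited habit vanishes, by (7).

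### B.2 Existence of a balanced growth path

For a process $z$ on $\mathbb R$ define

$$(S_rz)_t:=\big(z_{r+t}/X^\circ_r\big)\circ\tau_{-r}.$$

By (6), the $S_r$ form a group of order-preserving maps, and $S_rX^\circ=X^\circ$. A process is *invariant* under this group exactly when its ratio to $X^\circ$ is stationary.

Call $z$ a *solution path* if it consists of a history $\varphi$ followed by $\mathcal C(\varphi,X^\circ)$. If $z$ is a solution path and $r\ge0$, then so is $S_rz$. To see this, restart at date $r$, divide by the $\mathcal F_r$-measurable factor $X_r^\circ$, and use (6).

*Step 1: an invariant barrier.* Fix $\vartheta\in(-g,\kappa)$. By (7), $I:=\int_0^\infty K(a)e^{\vartheta a}da<\infty$. Choose a constant $M$ with $I^\beta M^{\beta-1}\le1$, and set

$$\bar c_t:=M\sup_{s\le t}e^{-\vartheta(t-s)}X^\circ_s .$$

Since $\vartheta+g>0$, this process is finite and locally bounded. It is invariant, and it satisfies $\bar c\ge MX^\circ$ and $\bar c_{t-a}\le e^{\vartheta a}\bar c_t$. In particular its past is a regular history.

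Let $c^0$ be the solution path with this history. We claim that $c^0\le\bar c$. Fix $t>0$ and put

$$m:=\max\Big\{1,\ \operatorname*{ess\,sup}_{[0,t]}c^0/\bar c\Big\}<\infty.$$

On $[0,t]$ we have $h^0\le mI\bar c$ and $y^0\le X^\circ\le\bar c/M$. By (S1), $c^0\le m^\beta\bar c$ there. Thus $m\le m^\beta$, so $m=1$.

*Step 2: a monotone limit.* For $r\ge0$ let $c^r:=S_rc^0$. This is a solution path, and $c^r\le\bar c$. Its history is thus below that of $c^0$, and Theorem 1(ii) gives $c^r\le c^0$ on $\mathbb R$. Applying $S_s$ gives $c^{r+s}\le c^s$.

Let $c^*$ be the decreasing limit of $c^r$ along the integers. By monotonicity in the real parameter $r$, the process $c^*$ is invariant. On $[0,\infty)$, the pairs $(h^r,y^r)$ also decrease, by Theorem 1(ii). All the histories lie below $\bar c$, so (13) gives a bound

$$E_0\int_0^\infty e^{-\theta t}f^r_t\,dt\le N$$

that does not depend on $r$. Hence Lemma 2 applies.

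*Step 3: the limit is positive.* By (7) there are $a_1,K_0>0$ with $K\ge K_0$ on $[0,a_1]$. Take $t\ge0$ and $0<a\le a_1$, and put $G(s):=\int_t^sc^r$. On $[t,t+a]$ we have $h^r\ge K_0G$. By Jensen's inequality,

$$\int_t^{t+a}f^r_s\,ds\ \ge\ K_0^{\gamma(\sigma-1)}\int_t^{t+a}\Big(\frac{G'}{G^\gamma}\Big)^{1-\sigma}ds\ \ge\ K_0^{\gamma(\sigma-1)}\,a\,\Big(\frac{G(t+a)^{1-\gamma}}{(1-\gamma)a}\Big)^{1-\sigma}.$$

If $\int_t^{t+a}c^*=0$, the right-hand side tends to infinity with $r$. But Fatou's lemma gives $\liminf_r\int_0^\infty e^{-\theta s}f_s^r\,ds<\infty$ a.s. So, almost surely, $c^*$ has a positive integral over every such interval. Hence $h^*_t>0$ for all $t>0$.

By Lemma 2, $c^*$ is positive a.e. on $(0,\infty)$, has finite utility and solves (S). By invariance it is positive a.e. on $\mathbb R$. It is thus a solution path, and by Theorem 1(iii) it is optimal for its own wealth.

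*Step 4: regularity.* Since $c^*\le\bar c$, we have $\nu_0(c^*)<\infty$.

Now let $z$ be any invariant process that is positive a.e. and locally bounded. By Lebesgue's differentiation theorem, $\mu_t(z)>0$ for a.e. $t$, almost surely. By Fubini's theorem, this holds a.s. at some fixed $t$. Since $\mu_t(z)=X^\circ_t\cdot(\mu_0(z)\circ\tau_t)$, we obtain

$$\mu_t(z)>0\quad\text{a.s., for every fixed }t. \tag{16}$$

Taking $z=c^*$ shows that the history of $c^*$ is regular. So $c^*$ is a balanced growth path. ∎

### B.3 Contraction, and the rest of Theorem 2

Let $q:=(y^*/X^\circ)^{\bar\sigma}\in(0,1]$. This is the ratio $p/u_c$ along the balanced path, and it is stationary. Define

$$\varepsilon_j:=\frac{(1-\beta)\,\mu_j(qc^*)}{C\,\nu_j(c^*)},\qquad j\ge1 .$$

By (16), $0<\varepsilon_j\le1-\beta$. Moreover $\varepsilon_j$ is $\mathcal F_j$-measurable and $\varepsilon_{j+1}=\varepsilon_j\circ\tau_1$. Birkhoff's theorem gives the limit in (iii).

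We now prove (ii). The factor $L$ exists by Lemma 3. Dividing the history and the plan by $\Lambda$, we may assume $\Lambda=1$. Write $\hat c=c/c^*$, $\hat h=h/h^*$ and $\hat y=y/y^*$.

Fix $d\in\{1,-\bar\sigma\}$, so that $z\mapsto z^d$ is convex. Put $\ell_j:=(L^{|d|}-1)\Pi_j$. We prove by induction that

$$\big(H_j(v)/H^*_j(v)\big)^d\le1+\ell_j\qquad\text{whenever }\bar K(v)>0 . \tag{17}$$

For $j=0$ this is the choice of $L$. Assume (17) at $j$. Theorem 1(ii), restarted at date $j$, gives

$$\hat c^{\,d},\ \hat h^d,\ \hat y^{\,d}\le1+\ell_j\qquad\text{on }[j,\infty). \tag{18}$$

This bound can be improved, because the two paths face the same prices. By (S3),

$$\hat y_t^{-\bar\sigma}=q_t+(1-q_t)J_t,$$

where $J_t$ is a weighted conditional average of $(\hat h_s^{1-\alpha}\hat y_s^{\alpha})^{-\bar\sigma}$ over $s\ge t$. Let $t\ge j$.

- If $d=-\bar\sigma$, then $J_t\le1+\ell_j$ by (18).
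- If $d=1$, then $J_t^{-1/\bar\sigma}\le1+\ell_j$ by (18), and convexity of $z\mapsto z^{-1/\bar\sigma}$ gives $\hat y_t\le q_t+(1-q_t)J_t^{-1/\bar\sigma}$.

In both cases $\hat y^{\,d}\le1+(1-q)\ell_j$. By (S1) and the inequality of arithmetic and geometric means,

$$\hat c^{\,d}\le\beta\hat h^d+(1-\beta)\hat y^{\,d}\le1+\ell_j-(1-\beta)\,q\,\ell_j\qquad\text{on }[j,\infty). \tag{19}$$

Next, both paths satisfy

$$H_{j+1}(v)=H_j(v+1)+\int_0^1K(v+a)\,c_{j+1-a}\,da.$$

So $H_{j+1}(v)/H^*_{j+1}(v)$ is a weighted average of $H_j(v+1)/H_j^*(v+1)$ and of the values of $\hat c$ on $[j,j+1]$. The first term has weight zero if $\bar K(v+1)=0$. By Jensen's inequality, (17), (19) and Lemma 3,

$$\Big(\frac{H_{j+1}(v)}{H^*_{j+1}(v)}\Big)^d\le1+\ell_j-(1-\beta)\ell_j\,\frac{\int_0^1K(v+a)(qc^*)_{j+1-a}\,da}{H^*_{j+1}(v)}\le1+(1-\varepsilon_{j+1})\ell_j .$$

This is (17) at $j+1$.

The two cases of (18) give (8) for $c$ and $h$. These bounds are $\mathcal F_j$-measurable and hold on all of $[j,\infty)$. They therefore pass through the conditional expectation that defines $k_t$ for $t\ge j$. This proves (ii) and (iii).

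Finally, let $c'$ be any balanced growth path. The ratio $c'/c^*$ is stationary, and by (ii) and (iii) it converges a.s. Its essential oscillation on $[j,j+2]$, $j\in\mathbb Z$, is then a stationary sequence tending to zero as $j\to\infty$, so it vanishes. Thus the ratio is constant in time. By ergodicity the constant is deterministic, which completes (i). ∎

### B.4 Proof of Corollary 1

(i) By (15), $\Lambda$ is nondecreasing in $k_0$. Apply Theorem 1(ii).

(ii) Compare $\mathcal C(\varphi',\Lambda X^\circ)$ with $\mathcal C(\varphi,\Lambda X^\circ)$. By Theorem 1(ii), the first has weakly smaller $c$, $h$ and $y$. With $a_0$ as in A.2, we have $H'<H$ on $[0,a_0]$. By (S2) and (S1), its habit and consumption are strictly smaller there.

Hence the cost function of the history $\varphi'$ is below $k_0$ at $\Lambda$, and (15) gives $\Lambda'>\Lambda$. The limits follow from Theorem 2. ∎

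### B.5 Proof of Theorem 3

Here $X^\circ_t=e^{gt}$ and $B>g$, so $D_0<\gamma<1$. Any path $c^*_t=c_\infty e^{gt}$ has $h^*=\hat K(g)c^*$ and finite utility. It satisfies (4) with

$$p_t=(1-D_0)\,u_c(c_t^*,h_t^*),$$

which is proportional to $c_\infty^{-\bar\sigma}e^{(\theta-B)t}$. Choose $c_\infty$ so that this $p$ is the one of the optimal plan, and define $\hat c,\hat h,\hat y$ as in B.3. With $L$ as in the statement, Theorem 1(ii) shows that these ratios lie in $[1/L,L]$.

Introduce the probability densities

$$K_1(a)=\frac{K(a)e^{-ga}}{\hat K(g)},\qquad K_2(a)=\frac{K(a)e^{-Ba}}{\hat K(B)}.$$

For $t\ge0$, system (S) reads $\hat c=\hat h^\beta\hat y^{1-\beta}$, $\hat h=K_1*\hat c$ and

$$\hat y_t^{-\bar\sigma}=1-D_0+D_0\int_0^\infty K_2(a)\big(\hat h^{1-\alpha}\hat y^\alpha\big)_{t+a}^{-\bar\sigma}\,da .$$

For $d\in\{1,-\bar\sigma\}$ put $(Z,U,V):=(\hat c^{\,d}-1,\ \hat h^d-1,\ \hat y^{\,d}-1)$. The convexity inequalities used in B.3 give, for $t\ge0$,

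$$Z\le\beta U+(1-\beta)V,\qquad U\le K_1*Z,\qquad V_t\le D_0\int_0^\infty K_2(a)\big((1-\alpha)U+\alpha V\big)_{t+a}\,da. \tag{20}$$

With equalities, (20) is the linearization of (S) at the balanced path.

(i) Let $\bar Z,\bar U,\bar V$ be the upper limits as $t\to\infty$. All three functions are bounded, so (20) yields

$$\bar U\le\bar Z\le\beta\bar U+(1-\beta)\bar V,\qquad \bar V\le D_0\big((1-\alpha)\bar U+\alpha\bar V\big).$$

The first chain gives $\bar U\le\bar V$. The second then gives $\bar V\le D_0\bar V$. Hence $\bar V\le0$ and $\bar Z\le0$.

The two values of $d$ together show that $\hat c_t\to1$. The limits of $h$ and $k$ follow by dominated convergence.

(ii) Define

$$Z^\circ_t=(L^{|d|}-1)e^{-\zeta t}\quad(t\in\mathbb R),\qquad U^\circ=A_\zeta Z^\circ,\qquad V^\circ=\frac{(1-\alpha)D_\zeta}{1-\alpha D_\zeta}\,U^\circ .$$

These functions satisfy the last two relations in (20) with equality. Expanding both sides shows that

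$$(1-\beta A_\zeta)(1-\alpha D_\zeta)-(1-\alpha)(1-\beta)A_\zeta D_\zeta=\Delta(\zeta)/\sigma .$$

Hence (9) gives $Z^\circ\ge\beta U^\circ+(1-\beta)V^\circ$.

The differences $Z-Z^\circ$, $U-U^\circ$ and $V-V^\circ$ therefore satisfy (20), and $Z-Z^\circ\le0$ on $(-\infty,0)$. Let $m<\infty$ be the supremum over $t\ge0$ of the positive parts of $U-U^\circ$ and $V-V^\circ$. Then (20) gives, in turn,

$$V-V^\circ\le D_0m,\qquad Z-Z^\circ\le\big(\beta+(1-\beta)D_0\big)m,\qquad U-U^\circ\le\big(\beta+(1-\beta)D_0\big)m.$$

Both factors are less than one, so $m=0$ and $Z\le Z^\circ$. This is (10).

(iii) Now $\hat c$ equals the constant $L_0:=\varphi_0/c_\infty$ on $(-\infty,0)$. If $L_0\le1$, Theorem 1(ii) gives $\hat c\ge L_0$, and hence $k_0\ge\varphi_0/(B-g)$. So $k_0<\varphi_0/(B-g)$ implies $L_0>1$, and then Theorem 1(ii) gives $\hat c\le L_0$.

For $r>0$, the path $t\mapsto e^{-gr}c_{r+t}$ solves (S) with the same $X$, and its history lies below $\varphi$. A further application of Theorem 1(ii) gives $\hat c_{t+r}\le\hat c_t$. Consequently

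$$k_t=\int_0^\infty e^{-Ba}c_{t+a}\,da\le\frac{c_t}{B-g},$$

which gives the bounds on $\dot k/k$ and on the saving rate. The other case is symmetric. ∎

## C Appendix C: An Example

Fix any $\sigma\in(0,1)$, $\gamma\in(0,1)$ and $\theta>0$. Take $\xi_t=e^{-\theta t}$, $\varphi\equiv1$, $k_0=1/\theta$ and

$$K=\epsilon\,\mathbf 1_{[0,1)}+(1-\epsilon)\,\mathbf 1_{[1,2]},\qquad 0<\epsilon<\tfrac12 .$$

This kernel satisfies (7) for every $\kappa$, with a suitable $C$. The plan $c\equiv1$ exhausts the budget and solves (4) with $p=1-\gamma\hat K(\theta)>0$. Its utility is $1/(\theta(1-\sigma))$.

Now consider the plan equal to $\epsilon$ on $[0,2]$ and to $1$ afterwards. It is feasible, and its habit is at most $2\epsilon$ on $[2,3]$. Since $u>0$, its utility is at least

$$\frac{e^{-3\theta}(2\epsilon)^{-\gamma(1-\sigma)}}{1-\sigma}.$$

For small $\epsilon$ this exceeds $1/(\theta(1-\sigma))$. The balanced path then satisfies the first order condition, has finite utility and exhausts the budget, yet it is not optimal. Hence the sufficiency statement of Theorem 1 does not extend to any $\sigma\in(0,1)$.
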